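# Fatigue-Aware Bandits with an Arbitrary Recovering Fatigue Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Users tire of content that they have seen often or recently. Existing bandit algorithms for this effect assume a formula for it. We study the Dependent Click Model (DCM) without one: the probability of a click may be any function of the whole exposure history, provided that an exposure does no more harm as it recedes into the past. With $K$ content types and sessions of about $H$ positions, such a law has exponentially many parameters. When the law is known, we give a deterministic polynomial-time algorithm that earns a fraction $4/(4+\Gamma)-\epsilon$ of the optimal clicks, where $\Gamma\ge1$ measures how much clicking prolongs a session. The case $\Gamma=1$ also raises the ratio for recharging and blocking bandits from $1-1/e$ to $4/5-\epsilon$. When the law is unknown, the same fraction can be earned from $T$ users in polynomial time, up to an additive loss that is nearly linear in $K$, polynomial in $H$ and logarithmic in $T$. We also determine the minimax regret against the exact optimum. For fixed $K$ and polynomially related $H$ and $T$, it is $HT/\sqrt{\ln T}$ up to a power of $\ln\ln T$. Without recovery, no constant fraction of the optimum can be learned from subexponentially many users.

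## 1 Introduction

A feed or a playlist shows one user a long sequence of items, and each item changes her response to later ones. A third cooking video is less attractive than the first, especially if the other two appeared a moment ago. A platform has to order its content with this in mind, and it has to learn the effect from clicks.

Cao, Sun, Shen and Ettl (2020) formulated this task as a bandit problem in the DCM. In their model, attractiveness is discounted according to the number of similar items already shown. Other authors use the time since the last similar item, a count over a window, or a discounted count. Each formula has its own algorithm, whose guarantee is lost if users follow a different formula.

We ask how much must be assumed about fatigue in order to plan and to learn. We show that one qualitative property suffices: moving a past exposure further back, or removing it, never lowers the probability of a click. We call such laws *recovering*. They need not be smooth, concave or of bounded memory.

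We make three contributions.

1. **Planning.** For every recovering law, accessed through value queries, we obtain the ratio $4/(4+\Gamma)-\epsilon$ in polynomial time (Theorem 4.3). The ratio becomes $1-\epsilon$ if the optimal list uses few types, or uses no type heavily.
2. **Efficient learning.** Polynomially many users suffice to attain the planner's ratio when the law is unknown (Theorem 5.2).
3. **Minimax regret.** For fixed $K$ and $T=H^{\Theta(1)}$, we prove upper and lower bounds that agree up to $(\ln\ln T)^{3/2}$ (Theorems 5.3 and 5.4). We also show that recovery cannot be dropped (Proposition 5.5).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat known and unknown laws. The three longer proofs are outlined in the text and given in full in the Supplementary Material.

## 2 Related Literature

Bandit algorithms for click models include those for the cascade model (Kveton et al. 2015; Vial et al. 2022) and for the DCM of Guo, Liu and Wang (2009), studied by Katariya et al. (2016). Cao and Sun (2019) and Wang and Tulabandhula (2019) add abandonment. Cao et al. (2020) add a count-based discount, for which the optimal list is found by sorting. We keep their model of user behavior and replace the discount by an arbitrary recovering law.

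A second line of work lets the reward depend on the time since the last pull. Kleinberg and Immorlica (2018) give an approximation scheme when the dependence is concave. Basu et al. (2019) obtain $1-1/e$ for step functions, known as blocking bandits. For general nondecreasing functions, Simchi-Levi, Zheng and Zhu (2021) obtain $1/4$, and Papadigenopoulos, Caramanis and Shakkottai (2022) obtain $1-1/e$. The latter is the best published ratio we know of. Foussoul et al. (2023) give a constant ratio when the length of the current run also matters.

Longer memory appears in the models of Lu et al. (2014) and Warlop, Lazaric and Mary (2018), in rebounding bandits (Leqi et al. 2021) and in tallying bandits (Malik, Li and Singh 2022). Each uses one prescribed statistic of the history. We know of no earlier polynomial-time constant ratio, and no polynomial sample bound, for general monotone dependence on the history.

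Several of our tools come from elsewhere. Our sketch applies the dyadic grids of sliding-window counting (Datar et al. 2002; Gibbons and Tirthapura 2002) to counts and times together; Cohen and Strauss (2003) study related decayed sums. Separating frequent from rare tasks follows Kleinberg and Immorlica (2018). Kleinberg and Mishra (2026) also create slack by inserting idle slots. Random delays go back to Leighton, Maggs and Rao (1994). Our learner lowers optimistic estimates in the manner of delayed Q-learning (Strehl et al. 2006), and our minimax upper bound uses the upcrossing inequality of Ivanov (1996).

## 3 Problem Formulation

### 3.1 Setting

There are $K$ content types. A *list* $S$ is a finite sequence whose entries are types or *blanks*. A blank is a neutral filler that is never clicked and causes no fatigue. Every other entry is an *exposure*.

The *history* of an exposure is $a=(a_1,a_2,\dots)$, where $a_j$ is the distance back to the $j$-th most recent earlier exposure of the same type. If there are $n$ earlier exposures, then $1\le a_1<\dots<a_n$, and $a_j=\infty$ for $j>n$. An examined exposure of type $k$ is clicked with probability $r_k(a)\in[0,\bar z]$, where $\bar z\le1$ is known.

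**Definition.** The law $r=(r_1,\dots,r_K)$ is *recovering* if $a\le a'$ coordinatewise implies $r_k(a)\le r_k(a')$ for every $k$.

The following laws are recovering. Here $f$ and $\psi$ are nonnegative and nonincreasing.

| Model | $r_k(a)$ |
|---|---|
| Cao et al. | $f(n)\,u_{k,n+1}$ |
| Blocking and recharging | a nondecreasing function of $a_1$ |
| Tallying | $\psi(\#\{j:a_j\le m\})$ |
| Rebounding | $\psi(\sum_j\gamma^{a_j})$, with $0<\gamma<1$ |
| Lu et al.; Warlop et al. | $\psi(\sum_{j:a_j\le m}1/a_j)$ |

In the first row, $u_{k,1}\ge u_{k,2}\ge\cdots$ are the relevances of the items of type $k$, padded with zeros. Cao et al. show that this order is optimal in their model.

A user examines the list from the top. She continues with probability $g$ after a click and $q\le g$ otherwise. The platform knows $g$ and $q$, and it observes the examined positions and the clicks. Put
$$b=g-q,\qquad H=\frac1{1-q-b\bar z}<\infty,\qquad \Gamma=(1-q)H .$$
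The user leaves with probability at least $1/H$ at every position, so $H$ bounds the expected session length.

We have $\Gamma=1$ when $g=q$, and in general $1\le\Gamma\le\min\{\frac{1-q}{1-g},\frac1{1-\bar z}\}$. The Taobao estimates of Cao et al., $q=0.823$ and $g=0.843$, give $\Gamma\le1.13$.

### 3.2 Platform's optimization problem

Let $z(S)$ be the vector of click probabilities of $S$, with zeros at blanks and after the end. For a finitely supported vector $z$ with entries in $[0,\bar z]$, define
$$\kappa_l(z)=\prod_{i<l}(q+bz_i),\qquad R(z)=\sum_l\kappa_l(z)z_l,\qquad V_l(z)=R(z_l,z_{l+1},\dots).$$
The expected number of clicks is $R(S)=R(z(S))$. The benchmark is $R^*=R^*(r)=\sup_SR(S)\le H$.

**Lemma 3.1.**

*(a) Let $\omega_l(u)=1+bV_{l+1}(u)$. Then $1\le\omega_l(u)\le\Gamma$ and*
$$R(u)-R(z)=\sum_l\kappa_l(z)\,\omega_l(u)\,(u_l-z_l).$$
*Hence $z\le u$ implies $0\le R(u)-R(z)\le\Gamma\sum_l\kappa_l(u)(u_l-z_l)$. In particular, $R(\tau u)\ge(1-\Gamma(1-\tau))R(u)$ for $\tau\in[0,1]$.*

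*(b) Suppose that $z\le z(S)$ for some list $S$. Keeping only the first $m$ entries lowers $R(z)$ by at most $e^{-m/H}R^*$. Inserting a zero after every $d$-th entry lowers it by at most $\frac\Gamma{d+\Gamma}R^*$.*

**Proof.** (a) We have $V_l\le\bar zH$ and $1+b\bar zH=\Gamma$. The identity follows by iterating
$$V_l(u)-V_l(z)=\omega_l(u)(u_l-z_l)+(q+bz_l)\big(V_{l+1}(u)-V_{l+1}(z)\big).$$

(b) Removing a prefix of $S$ can only increase the remaining histories, so $V_l(z)\le R^*$ for all $l$. This gives the first claim. For the second, the loss is at most $R^*$ times the probability of leaving at an inserted zero. With $p=(1-1/H)^d\le(1+d/H)^{-1}$, this probability is at most
$$\sum_{i\ge1}p^iq^{i-1}(1-q)=\frac{p(1-q)}{1-pq}\le\frac{1-q}{d/H+1-q}=\frac\Gamma{d+\Gamma}.\qquad\blacksquare$$

From now on, $B\ge4$ is an integer accuracy parameter, $\eta=1/B$, and $L=2\lceil H\ln B\rceil$. Truncation after $L/2$ positions loses at most $\eta R^*$. The letters $c$ and $C$, when used as constants, are positive and absolute.

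The next lemma creates slack in both counts and distances.

**Lemma 3.2.** *Let $S$ have length at most $L/2$, and let $0\le y\le z(S)$. By replacing some exposures with blanks and inserting blanks, one can obtain a list $S'$ of length at most $L$ with two properties.*

*(a) For every remaining exposure, its old history $a$ and new history $a'$ satisfy*
$$a'_{\,j-\lfloor\eta(j-1)\rfloor}\ \ge\ a_j+\lfloor\eta a_j\rfloor\qquad\text{for all }j.\tag{1}$$

*(b) If each remaining exposure carries its entry of $y$ to its new position, the resulting vector $y'$ has $R(y')\ge R(y)-2\Gamma\eta R^*$.*

**Proof.** Number the exposures of each type, and blank out those in a uniformly random residue class modulo $B$. By Lemma 3.1(a), some class costs at most $\Gamma\eta R^*$. Then insert a blank after every $B$-th position. By Lemma 3.1(b), this costs at most $\Gamma\eta R^*$.

At most $j-1-\lfloor\eta(j-1)\rfloor$ of the $j-1$ nearest predecessors of an exposure survive. A distance $d$ grows to at least $d+\lfloor\eta d\rfloor$. Together these give (1). ∎

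### 3.3 Compressing the history

We show that a polynomial number of states can track any history to within the slack (1).

Let $2^{\nu(s)}$ be the largest power of two dividing $s$. Define
$$G_t=\{s\in\{1,\dots,t\}:\ t-s<4B\,2^{\nu(s)}\},\qquad \lceil s\rceil_t=\min\{s'\in G_t:s'\ge s\}.$$
Then $t\in G_t$, $G_{t+1}\subseteq G_t\cup\{t+1\}$, and $|G_t|\le4B\log_2(2t)$. Moreover,
$$\lceil s\rceil_t-s\le\eta(t-s)/2.\tag{2}$$
To see this, take the least $i\ge0$ with $t-s<4B2^i$. If $i=0$, then $s\in G_t$. Otherwise $2^i\le\eta(t-s)/2$, and the first multiple of $2^i$ at or after $s$ belongs to $G_t$.

Suppose a type has been shown at positions $x_1<\dots<x_n<t$. Its *sketch* at position $t$ is
$$\big(t,\ n,\ (\lceil x_i\rceil_t)_{i\in G_n}\big).$$
For a sequence $c$ of positive integers or $\infty$, let $c^\uparrow_j=\max_{i\le j}(c_i+j-i)$. If $c$ is eventually $\infty$, then $c^\uparrow$ is the least history above $c$. The *sketched history* is $\hat a=c^\uparrow$, where
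$$c_j=t-\big\lceil x_{\lceil n+1-j\rceil_n}\big\rceil_t\quad(j\le n),\qquad c_j=\infty\quad(j>n).$$
Every rounding moves an exposure toward the present, so $\hat a\le a$. Let $\hat z(S)\le z(S)$ be the click vector computed from sketched histories.

**Lemma 3.3.**

*(a) There are at most $(2L)^{8B+2}$ sketches with $t\le L$. The sketch at $t+1$ is determined by the sketch at $t$ and by whether the type is shown at $t$.*

*(b) For every list $S$ there is a list $S'$ of length at most $L$ with*
$$R(\hat z(S'))\ge R(S)-3\Gamma\eta R^*.$$
*It shows no type more often than the first $L/2$ positions of $S$ do.*

**Proof.** (a) Given $t$ and $n$, a sketch is a nondecreasing map from $G_n$ to $G_t$. There are at most $2^{|G_n|+|G_t|}\le(2L)^{8B}$ such maps. The inclusion $G_{t+1}\subseteq G_t\cup\{t+1\}$ gives $\lceil x\rceil_{t+1}=\lceil\lceil x\rceil_t\rceil_{t+1}$. The same inclusion shows that no discarded index is needed again.

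(b) Truncate $S$ and apply Lemma 3.2 to its click vector. Consider a remaining exposure with old history $a$, new history $a'$ and new sketched history $\hat a'$. Put $j'=j-\lfloor\eta(j-1)\rfloor$. Applying (2) to the index and then to the position gives, whenever $\hat a'_j$ is finite,
$$\hat a'_j\ge a'_{j'}-\lfloor\eta a'_{j'}/2\rfloor .$$
The map $x\mapsto x-\lfloor\eta x/2\rfloor$ is nondecreasing on the integers. Its value at $a_j+\lfloor\eta a_j\rfloor$ is at least $a_j$. So (1) gives $\hat a'\ge a$, and therefore $\hat z(S')\ge y'$. ∎

## 4 Planning with a Known Fatigue Law

Lemma 3.3 allows dynamic programming over a constant number of types. We plan the frequent types jointly, plan every other type separately, and merge the results. The merging step inserts positions, which never increases fatigue. We count a query to $r$ and an arithmetic operation as one step each.

### 4.1 Algorithm FA-Plan

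Let $B$ be a power of two. If $1-q>\eta^3$, then $H<\Gamma B^3$, so $L$ is bounded and we try all lists of length $L$.

Otherwise $L\ge H\ge B^3$. Put $W=B^2$ and $J=2B^4$. Let $P$ be the power of two in $[\eta^2L,2\eta^2L)$. Cut $\{1,\dots,L\}$ into at most $B^2$ *phases* of $P$ consecutive positions, the last possibly shorter.

Fix a set $A$ of at most $J$ *frequent* types, and call the other types *rare*. A *plan* consists of one list of length $L$ over $A$ and blanks, together with a set of at most $L/J$ positions in $\{1,\dots,L\}$ for each rare type. Positions may collide, but every phase must hold at most $P$ exposures in total.

Given weights $v$, the *score* of a plan is $\sum v_l\,r_k(\hat a)$. The sum runs over its exposures, with $l$, $k$ and $\hat a$ denoting position, type and sketched history. Let $\mathcal V$ be the set of nonincreasing sequences of length $L$ with values in $\{(1-\eta)^i:0\le i\le13\Gamma B\ln B\}$.

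> **Algorithm 1 (FA-Plan).** For every $A$ and every $v\in\mathcal V$:
>
> 1. Find a plan of maximum score among those with no rare exposures. It is a list; make it a candidate.
> 2. Find a plan of maximum score among all plans.
> 3. *Spread.* Move the $i$-th exposure of each rare type $2W(i-1)$ positions later.
> 4. *Shift.* Delay the frequent list as a whole, and each rare type, by pairwise independent amounts that are uniform on $\{0,\dots,BP-1\}$.
> 5. *Merge.* Cut the positions into *frames* of length $W$. In each frame, put the rare exposures into the blanks of the frequent list, and append any surplus to the frame. Concatenate the frames to obtain a candidate.
>
> Perform steps 4 and 5 for every point of the sample space. Return the candidate with the largest $R$.

For fixed $B$ and bounded $\Gamma$, this takes polynomial time. There are polynomially many pairs $(A,v)$ and polynomially many vectors of phase counts. For a given count vector, the best positions for one rare type form a longest path in an acyclic graph whose vertices record the sketch and the counts so far. The frequent list is found in the same way, with $|A|$ sketches. A knapsack recursion over count vectors combines these solutions.

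Finally, affine maps over a binary field of size at least $\max\{K+1,BP\}$ give a pairwise independent sample space of polynomial size.

### 4.2 Analysis of Algorithm FA-Plan

**Lemma 4.1.** *Steps 3–5 keep every exposure and decrease no history. An exposure planned at position $l$ has expected final position at most $\lambda l+13\eta L$, where $\lambda=5/4$. If $A$ is empty, one may take $\lambda=1$.*

**Proof.** Distances within the frequent list only grow. Two consecutive exposures of a rare type at planned distance $d$ are at distance $d+2W$ after step 3. The frames strictly between them contain at least $d$ positions. So no history decreases.

Step 3 moves an exposure by at most $2WL/J\le P$. An exposure that can land at a given position in step 4 was therefore planned in one of at most $B+2$ phases. It lands there with probability $1/(BP)$. So every position receives at most $1+2\eta$ exposures in expectation.

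Fix a frame. Let $h$ and $Y$ count its frequent and rare exposures, and put $x=E[h]/W\in[0,1]$. Then $E[Y]\le(1-x+2\eta)W$. Each rare type contributes at most one exposure, so $\operatorname{Var}Y\le E[Y]\le2W$.

Since $0\le h\le W$, we have $(h-xW)_+\le(1-x)h$. The expected final length of the frame is therefore
$$\begin{aligned}E\max\{W,h+Y\}&\le W+E(h-xW)_++2\eta W+\sqrt{2W}\\&\le\big(1+x(1-x)+4\eta\big)W\le(\lambda+4\eta)W.\end{aligned}$$

Before merging, the frame of the given exposure ends by position $l+P+BP+W\le l+4\eta L$. Its expected final position is thus at most $(\lambda+4\eta)(l+4\eta L)\le\lambda l+13\eta L$. ∎

The reward is not linear when $g>q$, but it has useful linear lower bounds.

**Lemma 4.2.** *Suppose $q>0$. Given $u$, let $w_i=(1-q)\sum_{l\ge i}\kappa_{l+1}(u)$. The sequence $w$ is nonincreasing and convex, and $w_{i+1}\ge qw_i$. For every $z$,*
$$R(z)\ge R(u)+\sum_iw_i\,(z_i-u_i/q).$$

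**Proof.** The properties of $w$ follow from $q\kappa_l\le\kappa_{l+1}\le\kappa_l$. If $b=0$, then $w_i=q^i$ and the inequality is immediate.

Suppose $b>0$. Summing $b\kappa_lz_l=\kappa_{l+1}-q\kappa_l$ gives
$$bR(z)=(1-q)\sum_{l\ge1}\kappa_{l+1}(z)-q.$$
For $x\in[0,1]$ we have $bx\le\ln(1+bx/q)\le bx/q$. Using $e^t\ge1+t$, we get
$$\kappa_{l+1}(z)\ge\kappa_{l+1}(u)\Big(1+b\sum_{i\le l}(z_i-u_i/q)\Big).$$
Sum over $l$. ∎

**Theorem 4.3.** *Fix $\epsilon>0$ and an upper bound on $\Gamma$. For every sufficiently large constant power of two $B$, and every recovering law, FA-Plan runs in time polynomial in $K$ and $H$. Its output $\hat S$ satisfies the following.*

*(a) $R(\hat S)\ge\big(\frac4{4+\Gamma}-\epsilon\big)R^*$.*

*(b) $R(\hat S)\ge R(S)-\epsilon R^*$ if $S$ uses at most $J$ types, or if no type fills more than a fraction $1/J$ of the first $L/2$ positions of $S$.*

*In particular, FA-Plan is an approximation scheme for every fixed $K$.*

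**Proof outline.** The list $S'$ of Lemma 3.3 is itself a plan. By Lemma 4.1, merging costs about as much as inserting a zero after every fourth entry, and Lemma 3.1(b) bounds that cost. Lemma 4.2 supplies the weights that make this comparison valid. The details are in Appendix A. □

The theorem also covers a single unending stream of recommendations. Say that a law has *memory* $m$ if replacing distances above $m$ by $\infty$ does not change it.

**Corollary 4.4.** *For every recovering law with memory $m$ and every fixed $\epsilon$, one can compute, in time polynomial in $K$ and $m$, a periodic schedule that earns at least $4/5-\epsilon$ times the optimal long-run average reward.*

**Proof.** Take $g=q=1-1/H$ with $H=2m/\epsilon$. For a sequence of length $T$, summing $z_l=V_l-qV_{l+1}$ gives $\sum_lz_l\le(1+T/H)R^*$. So the optimal average is at most $R^*/H$.

Run FA-Plan with accuracy $\epsilon/2$. Let $Z(\ell)$ be the total reward of the first $\ell$ positions of $\hat S$. Then $R(\hat S)=E[Z(\ell)]$ for a geometric $\ell$ with mean $H$. Hence some $\ell\le|\hat S|$ satisfies $Z(\ell)/(\ell+m)\ge R(\hat S)/(H+m)$. Repeat these $\ell$ positions, followed each time by $m$ blanks. ∎

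## 5 Learning with an Unknown Fatigue Law

Users $t=1,\dots,T$ now arrive with empty histories, and user $t$ is shown the list $S^t$. The regret is $TR^*-E\sum_tR(S^t)$.

### 5.1 Algorithm FA-Learn

The learner uses a finite set $\mathcal N$ of histories, called a *net*. It also uses an *$\alpha$-planner*, which returns, for any recovering law $\hat r$, a list of length at most $L$ with reward at least $(\alpha-\eta)R^*(\hat r)$. By Lemma 3.1(b), exhaustive search is a $1$-planner. FA-Plan followed by truncation is a $(\frac4{4+\Gamma}-\epsilon)$-planner.

Put $M=K|\mathcal N|$ and $\beta=B\ln(MB)$. An empty maximum is zero.

> **Algorithm 2 (FA-Learn).** Set $\theta_{k,c}=\bar z$ and $\Delta_{k,c}=0$ for all types $k$ and all $c\in\mathcal N$. For each user:
>
> 1. Call the planner on the recovering law $\hat r_k(a)=\max\{\theta_{k,c}:c\in\mathcal N,\ c\le a\}$, and show its list.
> 2. Let $u$ be $1-\eta$ times the click vector of this list under $\hat r$. Assign each exposure to a pair $(k,c)$ that attains its maximum, if there is one.
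> 3. For each examined and assigned exposure, at position $l$ and with click indicator $X_l$, add $\omega_l(u)(u_l-X_l)/\Gamma$ to its counter $\Delta_{k,c}$.
> 4. For every pair with $\Delta_{k,c}\ge\beta$, multiply $\theta_{k,c}$ by $1-\eta$ and reset $\Delta_{k,c}$ to zero.

The observations assigned to one pair have different means. The algorithm uses only the fact that all of these means are at least $r_k(c)$.

### 5.2 Regret analysis for Algorithm FA-Learn

Let $r_k^{\mathcal N}(a)=\max\{r_k(c):c\in\mathcal N,\ c\le a\}$.

**Lemma 5.1.** *FA-Learn satisfies*
$$E\sum_tR(S^t)\ge(\alpha-4\Gamma\eta)\,T R^*(r^{\mathcal N})-\Gamma M\big(\beta(2+B\ln(TL))+BL\big).$$

**Proof.** We may assume $\alpha>4\Gamma\eta$. An *epoch* of a pair is a period during which its estimate is constant.

*Optimism.* Consider the first epoch in which $\theta_{k,c}\le r_k(c)$. An exposure assigned to the pair during this epoch has click probability $z\ge r_k(c)$, so $u_l\le(1-\eta)z$. With $s=\eta\omega_l(u)/\Gamma\le\eta$,
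$$E\,e^{s(u_l-X_l)}\le\exp\big(z\,[s(1-\eta)-s+s^2/2]\big)\le1 .$$
Thus $e^{\eta\Delta_{k,c}}$ is a supermartingale during the epoch. The epoch ends with probability at most $e^{-\eta\beta}=\eta/M$.

With probability at least $1-\eta$, we therefore have $\hat r\ge(1-\eta)r^{\mathcal N}$ at all times. Let $u^t$ be the vector in step 2 for user $t$. Two applications of Lemma 3.1(a) give
$$E\,R(u^t)\ge(1-\eta)(1-\Gamma\eta)^2(\alpha-\eta)R^*(r^{\mathcal N})\ge(\alpha-4\Gamma\eta)R^*(r^{\mathcal N}).$$

*Total overestimate.* Position $l$ is examined with probability $\kappa_l(z(S^t))$, and unassigned positions have $u_l=0$. By the identity in Lemma 3.1(a), $E\sum_t(R(u^t)-R(S^t))$ is at most $\Gamma$ times the expected sum of all counter increments.

The increments in epoch $j=0,1,\dots$ of a pair sum to at most $\beta+L(1-\eta)^j$. That epoch can end only if $TL(1-\eta)^j\ge\beta\ge1$. So a pair has at most $2+B\ln(TL)$ epochs. Summing over epochs and pairs finishes the proof. ∎

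**Theorem 5.2.** *Let $\mathcal N$ consist of all sketched histories at positions up to $L$. For every recovering law,*
$$E\sum_tR(S^t)\ge\Big(\alpha-\frac{7\Gamma}B\Big)TR^*-K(2L)^{CB}\ln(2K)\ln(2T).$$
*For fixed $\epsilon$ and bounded $\Gamma$, the additive term is $K\operatorname{poly}(H)\ln(2K)\ln(2T)$ and the coefficient of $TR^*$ can be made:*

- *$\frac4{4+\Gamma}-\epsilon$, in polynomial time per user;*
- *$1-\epsilon$, in polynomial time per user when $K$ is fixed;*
- *$1-\epsilon$, for every $K$, with exhaustive search.*

**Proof.** Lemma 3.3 gives $|\mathcal N|\le(2L)^{8B+2}$ and $R^*(r^{\mathcal N})\ge(1-3\Gamma\eta)R^*$. Apply Lemma 5.1 and Theorem 4.3. ∎

When there are few types, a much smaller net is enough.

**Theorem 5.3.** *Let $T\ge16$ and $\Lambda=\ln(K\ln(HT))$. With exhaustive search and a suitable net and accuracy parameter, the regret of FA-Learn under every recovering law is at most*
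$$C\,\Gamma\,\Lambda^{3/2}\,\frac{HT}{\sqrt{\ln T}} .$$

**Proof outline.** The ratios $a_j/j$ are running averages of the gaps between exposures. In any list, an upcrossing inequality shows that for most exposures these averages change by a factor $1+\eta$ only about $B^2$ times. Such histories have descriptions of about $B^2$ bits, so we can afford $B\approx\sqrt{\ln T}$. The details are in Appendix B. □

### 5.3 Lower bounds

In this subsection $\bar z=1$, $g=q=1-1/H$, and $H$ is a sufficiently large integer. The constructions use one type. Any other types are given the zero law.

**Theorem 5.4.** *Suppose $\ln T\le H^{1/4}$. For every learner there is a recovering law under which its regret is at least*
$$c\,HT\,\frac{\sqrt{\ln H}}{\ln(TH)} .$$

**Proof outline.** Under a law that is linear in the distances, all lists without long gaps earn nearly the same reward. We add a small bonus that favors one hidden random list, whose density fluctuates at about $\ln H$ scales. The bonus is visible only to a history that matches the hidden list at most of these scales at once. The details are in Appendix C. □

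For fixed $K$ and $T=H^{\Theta(1)}$, the minimax regret is therefore $HT/\sqrt{\ln T}$, up to a factor $O((\ln\ln T)^{3/2})$. The theorem also rules out any bound of the form $\operatorname{poly}(K,H)\,T^{1-\delta}$ with fixed $\delta>0$. So the $\epsilon$ in Theorem 5.2 cannot be set to zero.

Finally, it matters that older exposures do less harm.

**Proposition 5.5.** *Suppose we assume only that deleting a past exposure never lowers the click probability. For every learner there is such a law under which it earns at most $C\frac{\ln(TH)}H\,TR^*$ clicks in expectation.*

The proof is in Appendix C.

## 6 Conclusion

Recovery alone makes content fatigue tractable. It gives a constant ratio in polynomial time, and it allows any ratio below one to be learned from polynomially many users. Exact regret per user decays only as $(\ln T)^{-1/2+o(1)}$ at polynomial horizons, which measures the value of knowing a parametric form.

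Several questions remain. We do not know whether an approximation scheme exists for an unbounded number of types. In our analysis, the factor $5/4$ arises only when frequent types come in bursts while many rare types are also present. The minimax rate is open for large $K$ and for horizons far beyond polynomial in $H$. The exponents in our running times are large, and we have not tested the algorithms numerically.

## References

- Basu, S.; Sen, R.; Sanghavi, S.; Shakkottai, S. 2019. Blocking bandits. *NeurIPS*.
- Cao, J.; Sun, W. 2019. Dynamic learning of sequential choice bandit problem under marketing fatigue. *AAAI*.
- Cao, J.; Sun, W.; Shen, Z.-J.; Ettl, M. 2020. Fatigue-aware bandits for dependent click models. *AAAI*; arXiv:2008.09733.
- Cohen, E.; Strauss, M. 2003. Maintaining time-decaying stream aggregates. *PODS*.
- Datar, M.; Gionis, A.; Indyk, P.; Motwani, R. 2002. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* 31.
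- Foussoul, A.; Goyal, V.; Papadigenopoulos, O.; Zeevi, A. 2023. Last switch dependent bandits with monotone payoff functions. *ICML*.
- Gibbons, P.; Tirthapura, S. 2002. Distributed streams algorithms for sliding windows. *SPAA*.
- Guo, F.; Liu, C.; Wang, Y.-M. 2009. Efficient multiple-click models in web search. *WSDM*.
- Ivanov, V. V. 1996. Geometric properties of monotone functions and probabilities of random fluctuations. *Siberian Math. J.* 37.
- Katariya, S.; Kveton, B.; Szepesvári, C.; Wen, Z. 2016. DCM bandits: learning to rank with multiple clicks. *ICML*.
- Kleinberg, R.; Immorlica, N. 2018. Recharging bandits. *FOCS*.
- Kleinberg, R.; Mishra, A. 2026. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.
- Kveton, B.; Szepesvári, C.; Wen, Z.; Ashkan, A. 2015. Cascading bandits: learning to rank in the cascade model. *ICML*.
- Leighton, F. T.; Maggs, B.; Rao, S. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14.
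- Leqi, L.; Kılınç-Karzan, F.; Lipton, Z.; Montgomery, A. 2021. Rebounding bandits for modeling satiation effects. *NeurIPS*.
- Lu, W.; Chen, S.; Li, K.; Lakshmanan, L. 2014. Show me the money: dynamic recommendations for revenue maximization. arXiv:1409.0080.
- Malik, D.; Li, Y.; Singh, A. 2022. Complete policy regret bounds for tallying bandits. *COLT*.
- Papadigenopoulos, O.; Caramanis, C.; Shakkottai, S. 2022. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. *NeurIPS*.
- Simchi-Levi, D.; Zheng, Z.; Zhu, F. 2021. Dynamic planning and learning under recovering rewards. *ICML*.
- Strehl, A.; Li, L.; Wiewiora, E.; Langford, J.; Littman, M. 2006. PAC model-free reinforcement learning. *ICML*.
- Vial, D.; Sanghavi, S.; Shakkottai, S.; Srikant, R. 2022. Minimax regret for cascading bandits. *NeurIPS*.
- Wang, Y.; Tulabandhula, T. 2019. Thompson sampling for a fatigue-aware online recommendation system. arXiv:1901.07734.
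- Warlop, R.; Lazaric, A.; Mary, J. 2018. Fighting boredom in recommender systems with linear reinforcement learning. *NeurIPS*.

# Supplementary Material

## A Proof of Theorem 4.3

If $1-q>\eta^3$, exhaustive search loses at most $\eta R^*$. So assume $1-q\le\eta^3$. Then $(1-q)L\le3\Gamma\ln B$.

Fix a list $S$, and take $S'$ from Lemma 3.3(b). Write $\hat z=\hat z(S')$. Let $A$ consist of the types that occur more than $L/J$ times in $S'$. Then $|A|<J$, and $S'$, padded with blanks, is a plan for $A$.

**The comparison vector.** Put
$$\pi(l)=l+\lfloor(l-1)/4\rfloor\ge\tfrac54l-1,\qquad \tau=(1-\eta)\,q^{15\eta L+1}\ge1-49\Gamma\eta\ln B.$$
Define $u_{\pi(l)}=\tau\hat z_l$, with zeros elsewhere. Thus $u$ is obtained from $\hat z$ by inserting a zero after every fourth entry and scaling by $\tau$. Lemmas 3.1 and 3.3 give
$$R(u)\ge R(S)-\frac\Gamma{4+\Gamma}R^*-\big(3\Gamma\eta+49\Gamma^2\eta\ln B\big)R^*.\tag{3}$$

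**The weights.** Let $w$ be the sequence that Lemma 4.2 associates with $u$. For $l\le L$,
$$1\ge w_{\pi(l)}/w_1\ge q^{2L}\ge e^{-4(1-q)L}\ge B^{-12\Gamma}.$$
Rounding these ratios down to powers of $1-\eta$ therefore gives some $v\in\mathcal V$.

Consider the plan found in step 2 for $(A,v)$. For each of its exposures $e$, let $l_e$ be the planned position and $p_e$ the sketched click probability. Its score is at least that of $S'$, so
$$\sum_ew_{\pi(l_e)}\,p_e\ge(1-\eta)\sum_lw_{\pi(l)}\hat z_l .$$

**Merging.** By Lemma 4.1, the final click probability of $e$ is always at least $p_e$. Its final position $l'_e$ satisfies $E[l'_e]\le\pi(l_e)+14\eta L$.

Apply Jensen's inequality to the piecewise linear extension of $w$, and use $w_{i+1}\ge qw_i$. This gives $E[w_{l'_e}]\ge q^{15\eta L}w_{\pi(l_e)}$. Hence the click vector $z$ of the merged list satisfies
$$E\sum_iw_iz_i\ge(1-\eta)\,q^{15\eta L}\sum_lw_{\pi(l)}\hat z_l=\frac1q\sum_iw_iu_i .$$
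By Lemma 4.2, some point of the sample space has $R(z)\ge R(u)$. For large $B$, the last term of (3) is at most $\epsilon R^*$. Taking the supremum over $S$ proves (a).

**Part (b).** Repeat the argument with $\pi(l)=l$, which removes the term $\frac\Gamma{4+\Gamma}R^*$ from (3). If no type fills more than a fraction $1/J$ of the first $L/2$ positions of $S$, then $A$ is empty and Lemma 4.1 applies with $\lambda=1$. If $S$ uses at most $J$ types, let $A$ be the set of these types and use the candidate of step 1, in which nothing moves. ∎

## B Proof of Theorem 5.3

We use two published facts. Let $A_j$ be the average of the first $j$ terms of a nonnegative stationary ergodic sequence with finite mean $\mu$.

- **Maximal ergodic inequality.** For $t>0$, $\Pr(\sup_jA_j>t)\le\mu/t$.
- **Ivanov's inequality** (Ivanov 1996). For $0<s<t$, the probability that $(A_j)$ upcrosses $[s,t]$ more than $k$ times is at most $(s/t)^k$.

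**Most histories fluctuate little.** Fix a list $S$ of length at most $L/2$. Call all exposures of a type *exceptional* if that type occurs fewer than $\eta^2L/K$ times. There are at most $\eta^2L$ such exposures.

For any other type, repeat its positions with period $L$. Read the gaps backward from a uniformly random exposure. This is a stationary ergodic sequence with terms at least $1$ and mean at most $KB^2$. Its averages satisfy $A_j=a_j/j$ whenever $a_j$ is finite.

Put $\gamma=1+\eta/4$. Let $I\le CB\ln(KB)$ be the number of intervals $[\gamma^i,\gamma^{i+1}]$ contained in $[1,KB^4]$, and put
$$k=\lceil\ln(IB^2)/\ln\gamma\rceil\le CB\ln(KB).$$
Call an exposure exceptional also if its averages exceed $KB^4$, or if they upcross one of these intervals more than $k$ times. By the two facts, each event affects at most a fraction $\eta^2$ of the exposures. Altogether, at most $3\eta^2L$ exposures are exceptional.

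For a non-exceptional exposure, define a step function $\phi$ greedily. When a step starts at $j$ with $A_j\in[\gamma^i,\gamma^{i+1})$, set $\phi=\gamma^{i+2}$. Keep this value while the averages stay in $[\gamma^{i-1},\gamma^{i+2}]$. Then
$$A_j\le\phi(j)\le\gamma^3A_j\le(1+\eta)A_j .$$
Between the starts of consecutive steps, the averages cross one of the $I$ intervals completely. So the number of steps is at most
$$D=1+I(2k+1)\le CB^2\ln^2(KB).$$

**The net.** Define a grid by $j_0=0$ and $j_{i+1}=j_i+1+\lfloor\eta j_i\rfloor$. It has $O(B\ln L)$ points up to $L$. For $j\ge1$, let $\bar j$ be the first grid point at or after $j$. Then $j\ge\bar j-\lfloor\eta(\bar j-1)\rfloor$.

Put $c_j=\lfloor\bar j\,\phi(\bar j)\rfloor$ if $a_{\bar j}$ is finite, and $c_j=\infty$ otherwise. For every history $a'$ satisfying (1),
$$a_j\le a_{\bar j}\le c_j\le a_{\bar j}+\lfloor\eta a_{\bar j}\rfloor\le a'_j.$$
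Consequently $a\le c^\uparrow\le a'$.

The sequence $c$ is determined by its last finite grid point and by a step function on the grid. That function has at most $D$ steps and takes one of $O(I)$ values on each. Let $\mathcal N$ consist of all histories $c^\uparrow$ with such a description. This net depends on neither $S$ nor $r$, and
$$\ln M=\ln(K|\mathcal N|)\le CB^2\ln^3(KB\ln L).$$

Let $y$ be $z(S)$ with the exceptional entries set to zero. By Lemma 3.1(a), this costs at most $3\Gamma\eta^2L\le5\Gamma\eta H$. Apply Lemma 3.2 to $y$. Since $a\le c^\uparrow\le a'$, the click vector of $S'$ under $r^{\mathcal N}$ is at least $y'$. Including the loss from truncation, we obtain
$$R^*(r^{\mathcal N})\ge R^*-8\Gamma\eta H .$$

**Choice of $B$.** Take $B=\lfloor c\sqrt{\ln T}/\Lambda^{3/2}\rfloor$ for a small constant $c$. If $B<4$, the theorem follows from the trivial bound $HT$.

Otherwise $\ln(KB\ln L)\le C\Lambda$, so $M\le\sqrt T$. Lemma 5.1 with $\alpha=1$ bounds the regret by
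$$12\,\Gamma HT/B+C\,\Gamma H\sqrt T\ln^3T .$$
This is at most $C\Gamma\Lambda^{3/2}HT/\sqrt{\ln T}$. ∎

## C Proofs of the lower bounds

**Lemma C.1.** *Let $g=q$. Let $r^0$ be a fixed law and $r$ a random law with $\Pr(r(a)\ne r^0(a))\le p$ for every history $a$. Averaged over $r$, every learner earns at most $R^*(r^0)+2TH^2p$ clicks per user.*

**Proof.** Couple the runs under $r^0$ and $r$. Use the same randomness for the learner, the same exit times, and the same uniform variables to generate clicks. The runs agree until an examined history is one on which the laws differ.

The run under $r^0$ is independent of $r$ and examines at most $TH$ positions in expectation. So the runs differ with probability at most $THp$. A list from the run under $r^0$ has expected reward at most $R^*(r^0)+Hp$ under $r$. No list has reward above $H$. The claim follows. ∎

### Proof of Theorem 5.4

Put
$$n=\lfloor\tfrac18\log_{16}H\rfloor,\qquad m=\Big\lceil\frac{112\ln(TH)}n\Big\rceil,\qquad s=\frac1{4\sqrt n},\qquad \rho=\frac s{384m}.$$
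The *levels* are $i=n+1,\dots,2n$, with lengths $d_i=16^i\le H^{1/4}$. Put $j^*=3md_{2n}$.

The hypothesis on $T$ gives $j^*\le CH^{1/2}$ and $\rho H\ge cH^{3/4}/\sqrt{\ln H}$. We also have $\rho\ge c\sqrt{\ln H}/\ln(TH)$.

**The baseline law.** Let $r^0=\Psi/4$, where
$$\Psi(a)=\frac1n\sum_i\frac1{2md_i}\sum_{md_i\le j<3md_i}\min\{a_j/j,\ 3\}.$$
Among the first $\ell$ positions of any list, the finite values of $a_j$ sum to at most $j\ell$. At most $j$ exposures have $a_j=\infty$. So $\Psi$ sums to at most $\ell+3j^*$ over these positions, and
$$R^*(r^0)\le(H+3j^*)/4.\tag{4}$$

**The hidden list.** Start with the function $X(y)=2y$ for $y\ge0$, and process the levels from $2n$ down to $n+1$. At level $i$, cut the half-line into blocks $(kd_i,(k+1)d_i]$. The current function is linear on each block. Call a block *alive* if its slope lies in $[3/2,5/2]$. On every alive block, add $\pm s$ times the distance to the nearer endpoint, with an independent fair sign.

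All final slopes lie in $[1,3]$. The slope at a non-integer point is a martingale over the levels, with variance at most $ns^2=1/16$. By Chebyshev's inequality, each block is alive with probability at least $3/4$.

The hidden list has exposures at positions $\lfloor X(y)\rfloor$ for $y=1,\dots,H^2$. Let $a^y$ be the history of exposure $y$. Its finite entries satisfy $a^y_j\le3j$.

For each $y>j^*$ and each level $i$, fix $m$ blocks of that level inside $(y-3md_i,\,y-md_i]$. These $mn$ *selected* blocks are disjoint. Call $y$ *marked* if at least half of them are alive. By Markov's inequality, this has probability at least $1/2$. Define
$$r(a)=\tfrac14\max\Big\{\Psi(a),\ \max_{y\text{ marked},\ a^y\le a}\big(\Psi(a^y)+\rho\big)\Big\}.$$
This law is recovering and takes values in $[0,1]$.

**The hidden list is better.** Fix $\ell\le H^2$. Over the first $\ell$ positions of the hidden list, the finite values of $a_j$ telescope to the sum of the last $j$ exposure positions minus the sum of the first $j$. Since gaps are at most $3$, this is at least $j(\ell-6j)$. The bound is trivial if there are fewer than $j$ exposures.

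Hence $\Psi$ sums to at least $\ell-6j^*$. The hidden list therefore earns at least $(H-1-6j^*)/4$ under $r^0$.

Each exposure with $j^*<y\le H$ is examined with probability at least $q^{3H}\ge e^{-4}$. If it is marked, it earns an additional $\rho/4$ or more under $r$. There are at least $H/2$ such indices, so
$$E\,R^*(r)\ge\frac{H-1-6j^*}4+\frac{\rho H}{16e^4}.\tag{5}$$

**The bonus is rarely visible.** Fix a history $a$. If $r(a)\ne r^0(a)$, then some marked $y$ satisfies
$$a^y\le a\qquad\text{and}\qquad\Psi(a)-\Psi(a^y)<\rho.\tag{6}$$
Fix $y$ and an integer $t\le3H^2$. We bound the probability that $y$ is marked, that $\lfloor X(y)\rfloor=t$, and that (6) holds.

Define the deterministic function $F(y-j)=t-\min\{a_j,3j\}$. On the event in question,
$$\Psi(a)-\Psi(a^y)=\frac1n\sum_i\frac1{2md_i}\sum_{md_i\le j<3md_i}\frac{\big|F(y-j)-\lfloor X(y-j)\rfloor\big|}j .\tag{7}$$

Consider an alive selected block of level $i$, and measure distance by the $\ell_1$ norm over its integer points. The two functions produced by its two signs are at distance $sd_i^2/2$. So one of them is at distance at least $sd_i^2/4$ from $F$. Designate one such sign as *wrong*. This choice depends only on the coarser levels.

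The finer levels and the floor change each value by at most $sd_i/30+1\le sd_i/16$. After a wrong sign, $\lfloor X\rfloor$ is therefore at distance at least $sd_i^2/8$ from $F$ on the block. The block then contributes to (7) at least
$$\frac1n\cdot\frac1{2md_i}\cdot\frac1{3md_i}\cdot\frac{sd_i^2}8=\frac s{48nm^2}=\frac{8\rho}{mn}.$$

So the event requires at least $mn/2$ alive selected blocks and fewer than $mn/8$ wrong signs. Reveal the signs from coarse to fine. Given the past, each alive selected block receives its wrong sign with probability $1/2$. Hoeffding's inequality, applied to the first $\lceil mn/2\rceil$ of these signs, bounds the probability by $e^{-mn/16}$.

A union bound over $y$ and $t$ gives
$$\Pr\big(r(a)\ne r^0(a)\big)\le p:=3H^4e^{-mn/16}\le3H^4(TH)^{-7}.$$

**Conclusion.** We have $2TH^2p\le1$. By Lemma C.1, (4) and (5), the regret per user, averaged over $r$, is at least
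$$\frac{\rho H}{16e^4}-3j^*-2\ \ge\ c\rho H .$$
Some realization of $r$ attains this bound. ∎

### Proof of Proposition 5.5

Let $X$ be a uniformly random subset of $\{1,\dots,H\}$, and let $m=\lceil\log_2(2TH^3)\rceil$. For a history with $n$ finite entries, put $r^0(a)=1/2$ if $n<m$, and $r^0(a)=0$ otherwise.

Put $r(a)=1/2$ if $n<m$ or if some translate of $\{0,-a_1,\dots,-a_n\}$ lies in $X$. Put $r(a)=0$ otherwise. Deleting a past exposure never lowers $r$.

We have $R^*(r^0)\le m/2$ and $\Pr(r(a)\ne r^0(a))\le H2^{-m}$. By Lemma C.1, the learner earns at most $m$ clicks per user on average.

The list with exposures at the positions of $X$ earns $\frac14\sum_{l\le H}q^{l-1}\ge H/12$ on average. Hence there is an $X$ for which the learner earns at most $(12m/H)R^*(r)$ clicks per user. ∎
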